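# Identifying Feedback Loops from Temporally Aggregated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

When a vector autoregressive (VAR) process with non-Gaussian noise is averaged over long windows, it approaches an instantaneous linear causal model. The self-loops cannot be recovered from this model, and every feedback loop can be reversed without changing its distribution. It is customary to choose among the resulting candidates by stability. However, it is the hidden VAR that must be stable, and its stability depends on the lost self-loops and lags. In this paper, we ask which candidates can arise from a stable VAR. We assume that no variable grows monotonically on its own and that each cross-influence keeps its sign across lags. We prove that the possible candidates are exactly those reached from the true model by repeatedly reversing *negative* feedback loops. In particular, the model is identifiable if and only if it has no negative loop, however its loops overlap. The proof determines the connected components of the nonsingular matrices with a given sign pattern. We also give a cubic-time algorithm that finds a possible candidate and decides whether it is the only one.

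## 1 INTRODUCTION

Causal models with instantaneous feedback are often justified as time averages of fast dynamical systems (Fisher, 1970). Gong et al. (2017) developed this view for a first-order VAR with transition matrix $A$ and independent non-Gaussian noise. As the aggregation factor $k$ grows, the averages approach a linear non-Gaussian cyclic model. The self-loops $A_{ii}$ are absorbed into a rescaled matrix of cross-effects, which they call $A^{NoSelfLoop}$. Fan et al. (2024) studied the same limit for nonlinear systems.

In the presence of feedback, independent component analysis (ICA) determines this matrix only up to a finite set of candidates, which differ by reversals of loops (Lacerda et al., 2008). This set is now well understood. Drton et al. (2025) characterized it graphically, and Sharifian et al. (2025) described it by perfect matchings. Dai et al. (2026) allowed latent variables, and Madaleno et al. (2026) studied the coarse structure shared by all candidates.

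Much less is known about choosing within the set. Lacerda et al. (2008) proved that, if the loops are disjoint, at most one candidate has spectral radius below one. Dai et al. (2024) gave a local version, and Rothenhäusler et al. (2015) obtained uniqueness by bounding all loop products. These conditions concern the candidate matrix itself. Lacerda et al. observed that its stability cannot be interpreted without an assumption on the self-loops, and so assumed that there were none. Gong et al. (2017, Section 3.2) invoked their criterion in a setting where self-loops are present and unknown. There, a stable $A$ can have an unstable $A^{NoSelfLoop}$, and the criterion can get the sign of every cross-effect wrong (Section 5).

Related ideas have a long history in economics and control. Stability fixes the sign of a determinant (Samuelson, 1947; Niederlinski, 1971), and a nested chain of positive principal minors allows stabilization by separating time scales (Fisher & Fuller, 1958). Sign patterns whose loops are all negative (Bassett et al., 1968) or all positive (the theory of M-matrices; Berman & Plemmons, 1994) are classical. To our knowledge, no necessary and sufficient condition has been given for a candidate to come from stable dynamics.

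This paper gives such a condition for arbitrary graphs and unknown lag order. A candidate is possible exactly when it is connected to the true model by reversals of negative loops. These reversals thus play the role that covered edge reversals play for acyclic graphs (Chickering, 1995). No genericity assumption or bound on the feedback strength is needed.

We further show that restricting the dynamics to first order makes no additional feature of the signed graph identifiable for all parameter values. We describe the equivalence classes explicitly for complete graphs, and we show how to find the correct class without enumerating candidates.

## 2 EFFECT OF TEMPORAL AGGREGATION ON FEEDBACK

Let $x_t\in\mathbb R^n$ be a stationary process satisfying

$$x_t=\sum_{l=1}^p A_lx_{t-l}+e_t. \tag{1}$$

Write $W(z)=I-\sum_lA_lz^l$, $A=\sum_lA_l$, and $W=W(1)=I-A$. We call the VAR *admissible* if the following assumptions hold.

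A1. The $e_t$ are i.i.d. and integrable, with independent, nondegenerate, non-Gaussian components.

A2. The VAR is stable: $\det W(z)\ne0$ for $|z|\le1$.

A3. $W_{ii}(z)>0$ for all $i$ and $0\le z\le1$.

A4. For $i\ne j$, no two of $(A_1)_{ij},\dots,(A_p)_{ij}$ have opposite signs.

A3 holds whenever each variable is stable with the others held fixed. In the first-order setting of Gong et al. (2017), A4 is vacuous and A3 reads $A_{ii}<1$.

### 2.1 WHEN $k\to\infty$

By A2, $W(z)^{-1}=W^{-1}+(1-z)R(z)$ with $R$ analytic near the closed unit disk. Hence $x_t=W^{-1}e_t+u_t-u_{t-1}$ for a stationary process $u_t$ (Beveridge & Nelson, 1981). The averages $\tilde x_t$ and $\bar e_t$ over the $t$-th block of $k$ steps therefore satisfy

$$\tilde x_t=W^{-1}\bar e_t+\frac{u_{tk}-u_{(t-1)k}}{k}. \tag{2}$$

Dropping the boundary term gives the *limit model* of Gong et al.,

$$\tilde x_t=A\tilde x_t+\bar e_t. \tag{3}$$

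Let $D_A$ be the diagonal part of $A$. Our target is the *cross-effect matrix*

$$B=A^{NoSelfLoop}=(I-D_A)^{-1}(A-D_A).$$

Two admissible VARs are *limit-equivalent* if the solutions $W^{-1}\bar e_t$ of their limit models have the same distribution for every $k$. An invertible mixture of independent non-Gaussian variables determines its demixing matrix up to the order and scale of the rows (Comon, 1994). Limit-equivalence thus implies

$$W'=LW, \tag{4}$$

where $L$ is a permutation matrix times an invertible diagonal matrix. Conversely, (4) gives limit-equivalence when $e'_t=Le_t$.

Our results are population statements about (3). For symmetric $\alpha$-stable noise with $1<\alpha<2$, the rescaled averages $k^{1-1/\alpha}\tilde x_t$ converge in distribution to the non-Gaussian vector $W^{-1}e_t$. With finite variance, $\bar e_t$ becomes nearly Gaussian, which makes ICA statistically harder (Fan et al., 2024). We make no claim about information carried by the boundary term in (2).

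### 2.2 CANDIDATES AND LOOP REVERSALS

A *matching* of a square matrix $M$ is a permutation $\mu$ whose term in the determinant,

$$\tau_\mu(M)=\operatorname{sgn}(\mu)\prod_iM_{i,\mu(i)},$$

is nonzero. For a matching $\mu$ of $W$, solve the $i$-th equation of $W\tilde x=\bar e$ for variable $\mu(i)$. This defines the *candidate* $B^\mu$: row $\mu(i)$ of $I-B^\mu$ is row $i$ of $W$ divided by $W_{i,\mu(i)}$. We have $B^{\mathrm{id}}=B$, distinct matchings give distinct candidates, and

$$\det(I-B^\mu)=\det W/\tau_\mu(W). \tag{5}$$

The graph of a candidate has an edge $j\to i$ when its $(i,j)$ entry is nonzero. Its *signed graph* also records the signs of these entries. A *loop* is a simple directed cycle of length at least two. Its *gain* $g$ is the product of its coefficients, and we call the loop positive or negative according to the sign of $g$.

To *reverse* a loop, take each of its edges $j\to i$ and solve for variable $j$ the equation currently solved for variable $i$. The reversals of loops of $B^\mu$ correspond exactly to the matchings $\nu$ for which $\mu^{-1}\nu$ has one nontrivial cycle. A loop of length $\ell$ contributes the term $(-1)^{\ell-1}(-1)^\ell g$ to $\det(I-B^\mu)$, so

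$$\tau_\nu(W)/\tau_\mu(W)=-g. \tag{6}$$

The reversed loop has gain $1/g$. A reversal also redirects other edges, and so can create new loops. Its effect on the signed graph depends only on the signed graph.

We write $B'\sim B$ if $B'$ is reached from $B$ by a sequence of reversals, each of a loop that is negative at the time it is reversed. This is an equivalence relation.

## 3 IDENTIFIABILITY OF FEEDBACK RELATIONS

Suppose the limit model of an admissible VAR also arises from a second admissible VAR. We ask how their cross-effect matrices can differ. All proofs are in the Appendix.

### 3.1 IDENTIFIABILITY WITH UNKNOWN LAGS

**Theorem 1.** *Let an admissible VAR have cross-effect matrix $B$.*

*(i) If a limit-equivalent admissible VAR, of any order, has cross-effect matrix $B'$, then $B'\sim B$.*

*(ii) Every $B'\sim B$ is the cross-effect matrix of a limit-equivalent admissible VAR. Its total self-loops $A'_{ii}$ can be any prescribed numbers below one, and each $W'_{ii}(z)$ can be taken to have no zero in $|z|\le1$.*

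Stability is a condition on the magnitudes of the coefficients, but the set of matchings it allows depends only on the signs of $B$. By (ii), prior knowledge of the total self-loops does not shrink this set.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) $B$ is identifiable from the limit model if and only if it has no negative loop.*

*(ii) Every candidate arises from an admissible VAR if and only if $B$ has no positive loop.*

*(iii) If the loops of $B$ are vertex-disjoint and $q$ of them are negative, exactly $2^q$ candidates arise from admissible VARs. Each of them arises from a first-order VAR.*

Part (i) covers all systems whose cross-influences are nonnegative, including complete graphs with $n!$ candidates. Part (iii) gives the exact answer in the disjoint-loop setting discussed by Gong et al. (2017).

### 3.2 IDENTIFIABILITY WITH FIRST-ORDER DYNAMICS

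The VAR in Theorem 1(ii) may have a high order. Even so, the equivalence relation on signed graphs is already forced by first-order models.

**Theorem 2.** *A function of the signed graph takes the same value on every two limit-equivalent admissible first-order VARs if and only if it is invariant under reversals of negative loops. This remains true if all self-loops are known to equal a given $a\in(0,1)$.*

### 3.3 IDENTIFIABILITY FOR COMPLETE GRAPHS

By A2 and A3, every admissible VAR has $\det(I-B)>0$. In complete graphs, stability either identifies the model or says essentially nothing beyond this one sign.

**Theorem 3.** *Let $n\ge5$, and let an admissible VAR have a cross-effect matrix $B$ whose off-diagonal entries are all nonzero. At most one candidate has no negative loop. If $B$ has a negative loop, then a candidate $B'$ satisfies $B'\sim B$ if and only if $\det(I-B')>0$ and $B'$ has a negative loop. There are at least $n!/6-1$ such candidates.*

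Thus one inhibitory edge in an otherwise excitatory complete network raises the number of possible models from one to at least $n!/6-1$.

## 4 ESTIMATING THE FEEDBACK RELATIONS

ICA returns a matrix $M=LW$ with $L$ unknown, so the true matching is not available as a starting point. We find a member of its class by using the *relative gains* $M_{ij}(M^{-1})_{ji}$ of Bristol (1966), recomputed after each assignment. They do not depend on the scales of the rows, and they sum to one in each row.

**Algorithm 1.** *Input:* a nonsingular demixing matrix $M$.

1. Set $J=\{1,\dots,n\}$.
2. For $r=1,\dots,n$, let $N$ be the submatrix of $M$ on rows $r,\dots,n$ and columns $J$, keeping the original labels. Choose $j\in J$ maximizing $N_{rj}(N^{-1})_{jr}$, set $\mu(r)=j$, and remove $j$ from $J$.
3. Return the candidate obtained by solving row $r$ for variable $\mu(r)$, for every $r$.

**Theorem 4.** *Let $M=LW$ for an admissible VAR with cross-effect matrix $B$.*

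*(i) Algorithm 1 returns some $B'\sim B$ in $O(n^3)$ arithmetic operations. If $B'$ has no negative loop, then $B'=B$. Otherwise $B$ is not identifiable.*

*(ii) For every input sufficiently close to $M$, the selected $\mu$ is a matching of $M$ whose candidate is equivalent to $B$.*

By (ii), any consistent estimate of the demixing matrix gives an output whose distance to the class of $B$ tends to zero. No pruning of small entries is needed for this.

Given the signed graph, the test in (i) takes $O(n^2)$ operations. There is no negative loop exactly when the vertices can be given signs $s_i$ such that every edge $j\to i$ inside a strongly connected component has sign $s_is_j$ (Harary et al., 1965).

## 5 EXAMPLES

The following examples are exact calculations.

**Opposite signs with the same self-loops.** The matrices

$$A=\begin{bmatrix}0.8&-0.4\\0.4&0.8\end{bmatrix},\qquad A'=\begin{bmatrix}0.8&0.1\\-0.1&0.8\end{bmatrix}$$

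are stable and satisfy (4). Their loop gains are $-4$ and $-1/4$. If $A$ is true, choosing the most stable candidate gives the wrong sign to both cross-effects.

**Small loop products can select an impossible model.** Following an example of Lacerda et al. (2008), let the loops $1\leftrightarrow2$ and $1\leftrightarrow3$ have gains $-3/2$ and $2$. Then $A=B$ is stable, with eigenvalues $0$ and $\pm1/\sqrt2$. Reversing the positive loop gives gains $1/2$ and $3/4$. This is the only candidate whose gains all have modulus below one. Yet it has $\det(I-B')=-1/4$, so no admissible VAR produces it.

**A negative loop can make positive loops ambiguous.** Take $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ with gains $g_1,g_2,g_3$, where $g_1,g_3>0$. The matchings and their terms in $\det(I-B)$ are:

| Matching | id | (12) | (23) | (34) | (12)(34) |
|---|---|---|---|---|---|
| Term | $1$ | $-g_1$ | $-g_2$ | $-g_3$ | $g_1g_3$ |

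If $g_2>0$, the model is identifiable, although $(12)(34)$ passes the determinant test. If $g_2<0$, the class is $\{\mathrm{id},(23),(12)(34)\}$, because the last two differ by a single 4-cycle. The equation of variable 1 is then ambiguous, although no negative loop of $B$ passes through it.

**Higher orders can be necessary.** Let

$$I-B=\begin{bmatrix}1&\frac12&1\\1&1&\frac12\\\frac12&1&1\end{bmatrix},\qquad I-B'=\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix}.$$

The matrix $A=(I+B)/2$ is stable, with eigenvalues $-1/4$ and $(7\pm i\sqrt3)/8$. The candidate $B'$ reverses a negative 3-loop, so some admissible VAR produces it. No admissible first-order VAR does. Indeed, for positive diagonal $D$, all $2\times2$ principal minors of $D(I-B')$ are negative, so its eigenvalues cannot all have positive real part.

## 6 CONCLUSION

We have determined what the stability of a hidden VAR reveals about feedback in its aggregation limit. Under A1–A4, the cross-effects are identified exactly up to reversals of negative loops, and a member of the class can be found in cubic time. Two questions remain open. One is the complexity of deciding whether two given candidates are equivalent. The other is which members of a class with overlapping loops can be realized, for fixed weights, at a prescribed lag order.

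## APPENDIX: PROOFS

### A.1 NONSINGULAR MATRICES WITH A GIVEN SIGN PATTERN

For $S\in\{0,\pm1\}^{n\times n}$, define

$$\mathcal Q(S)=\{M:M_{ij}=S_{ij}m_{ij},\ m_{ij}\ge0\},\qquad \mathcal N(S)=\{M\in\mathcal Q(S):\det M\ne0\}.$$

Two matrices are *joined* if a path in $\mathcal N(S)$ connects them. For a matching $\mu$ of $S$, let $E_\mu$ agree with $S$ at the positions $(i,\mu(i))$ and vanish elsewhere.

Write $\mu\sim\nu$ if a sequence of matchings leads from $\mu$ to $\nu$ such that consecutive matchings differ by a single cycle and have the same value of $\det E$. Denote the class of $\mu$ by $[\mu]$. When $S$ is the sign pattern of $W$, (6) shows that $\mu\sim\nu$ if and only if $B^\mu\sim B^\nu$.

Let $M^{(j)}$ be $M$ with row 1 and column $j$ deleted, and put

$$f_j(M)=(-1)^{1+j}M_{1j}\det M^{(j)}.$$

For nonsingular $M$, call column $j$ *good* if $f_j(M)/\det M>0$. This ratio is the relative gain of entry $(1,j)$. A good column exists because $\sum_jf_j(M)=\det M$.

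**Lemma 1.** *(a) Given $M\in\mathcal N(S)$, match the first row to a good column, delete both, and repeat. The result is a matching $\mu$ of $M$, and $M$ is joined to $E_\mu$.*

*(b) $E_\mu$ and $E_\nu$ are joined if and only if $\mu\sim\nu$.*

*Hence the components of $\mathcal N(S)$ correspond bijectively to the classes of matchings.*

*Proof.* (a) Let $j$ be good. Scale the other entries of row 1 linearly to zero. The determinant moves affinely from $\det M$ to $f_j(M)$, so it does not vanish. Next scale the other entries of column $j$ to zero and move $M_{1j}$ to $S_{1j}$. The determinant keeps its sign. Now apply induction to $M^{(j)}$.

(b) Suppose $\mu$ and $\nu$ differ by one cycle of length $\ell$ and $\det E_\mu=\det E_\nu$. Then

$$\det\big((1-s)E_\mu+sE_\nu\big)=\big((1-s)^\ell+s^\ell\big)\det E_\mu\ne0$$

for $0\le s\le1$. This proves the "if" part.

We prove the converse by induction on $n$, the case $n=1$ being trivial. Let $M\in\mathcal Q(S)$ have $f_j(M)\ne0$. By (a) and the induction hypothesis, the component of $M^{(j)}$ in $\mathcal N(S^{(j)})$ determines one class of matchings of $S^{(j)}$. Adding the pair $(1,j)$ to its members gives mutually equivalent matchings of $S$. Call their class $\kappa_j(M)$. By construction, $\kappa_j$ is constant along every path in $\mathcal Q(S)$ on which $f_j\ne0$.

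We claim that

$$f_j(M)f_h(M)>0\quad\Longrightarrow\quad\kappa_j(M)=\kappa_h(M). \tag{7}$$

Assume $j\ne h$. We simplify $M$ along a path on which neither $f_j$ nor $f_h$ vanishes.

*Step 1: at most two nonzero entries in each row.* Scale the entries of row 1 outside columns $j,h$ to zero. This changes neither $f_j$ nor $f_h$.

Now treat the rows $r=2,\dots,n$ in turn. The pair $(f_j,f_h)$ is linear in row $r$, so

$$(f_j,f_h)=\sum_{c:\,S_{rc}\ne0}|M_{rc}|\,w_c,$$

where the vectors $w_c\in\mathbb R^2$ do not depend on row $r$. By Carathéodory's theorem for cones in the plane, this pair is also a nonnegative combination of at most two of the $w_c$. Move row $r$ along a segment to the corresponding row. The segment stays in $\mathcal Q(S)$, and $(f_j,f_h)$ is constant on it.

*Step 2: exactly two matchings.* Among the matchings of the new $M$ with $\mu(1)=j$, choose $\mu$ maximizing $|\tau_\mu(M)|$. Draw an arrow from row $r$ to row $r'\ne r$ when $M_{r,\mu(r')}\ne0$. Every row has at most one outgoing arrow, so the directed cycles are pairwise disjoint. The matchings of $M$ are exactly those obtained from $\mu$ by switching along a subset of these cycles.

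Since $f_h\ne0$, row 1 lies on one of the cycles, say $Z_0$. Let the others be $Z_1,\dots,Z_q$. Switching along $Z_a$ multiplies the determinant term by a factor $\rho_a$, independently of the other switches. Thus

$$f_j=\tau_\mu(M)\prod_{a=1}^q(1+\rho_a),\qquad f_h=\rho_0f_j. \tag{8}$$

It follows that $\rho_0>0$. For $a\ge1$, the choice of $\mu$ and the fact that $f_j\ne0$ give $-1<\rho_a\le1$.

For each $a\ge1$, scale to zero the entry that corresponds to one arrow of $Z_a$. This moves $\rho_a$ linearly to zero, so by (8) neither $f_j$ nor $f_h$ vanishes.

The resulting matrix has only two matchings: $\mu$, and its switch $\nu$ along $Z_0$. Applying (a) to the two minors gives $\kappa_j=[\mu]$ and $\kappa_h=[\nu]$. Since $\rho_0>0$, we have $\mu\sim\nu$. This proves (7).

For $M\in\mathcal N(S)$, define $\kappa(M)=\kappa_j(M)$ for any good $j$. This is well defined by (7). A good column stays good in a convex neighborhood of $M$ in $\mathcal Q(S)$, so $\kappa$ is locally constant. Finally, $\kappa(E_\mu)=[\mu]$. Hence $\mu\sim\nu$ whenever $E_\mu$ and $E_\nu$ are joined. □

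### A.2 FROM PATHS TO STABLE DYNAMICS

The next lemma uses the idea of separating time scales, as in Fisher & Fuller (1958).

**Lemma 2.** *Let $F(z)$ be a real matrix polynomial that is nonsingular for $|z|\le1$. Let $C$ be a real matrix such that all eigenvalues of $F(1)^{-1}C$ have positive real part. Then there is a polynomial $\phi$ with nonnegative coefficients, $\phi(0)=0$ and $\phi(1)=1$, such that $F(z)+\phi(z)(C-F(1))$ is nonsingular for $|z|\le1$.*

*Proof.* For $0<\varepsilon<1$, let

$$\phi_\varepsilon(z)=\frac{\varepsilon z}{1-(1-\varepsilon)z}.$$

Its power series has nonnegative coefficients summing to one, so $|\phi_\varepsilon|\le1$ on the disk.

Suppose that, along a sequence $\varepsilon\to0$, the matrix $F+\phi_\varepsilon(C-F(1))$ is singular at points $z_\varepsilon$ of the disk. Pass to a subsequence with $z_\varepsilon\to z_*$ and $\phi_\varepsilon(z_\varepsilon)\to\beta$. Then $F(z_*)+\beta(C-F(1))$ is singular, so $\beta\ne0$. This forces $z_*=1$, and therefore $1-1/\beta$ is an eigenvalue of $F(1)^{-1}C$. However,

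$$\operatorname{Re}\frac1\beta=\lim\operatorname{Re}\frac{z_\varepsilon}{\phi_\varepsilon(z_\varepsilon)}=\lim\frac{1-(1-\varepsilon)\operatorname{Re}z_\varepsilon}{\varepsilon}\ge1.$$

This contradicts the assumption on the eigenvalues.

Hence the matrix is nonsingular on the disk for some $\varepsilon$. Truncate the series of $\phi_\varepsilon$ and rescale its coefficients to sum to one. These polynomials converge to $\phi_\varepsilon$ uniformly on the disk, so a long enough truncation works by compactness. □

**Lemma 3.** *Let $W$ be nonsingular, with positive diagonal and sign pattern $S$. There is a matrix polynomial $W(z)$ satisfying A2–A4 with $W(0)=I$ and $W(1)=W$ if and only if $W$ is joined to $I$ in $\mathcal N(S)$. In that case its diagonal entries can be taken to have no zeros in $|z|\le1$.*

*Proof.* If such a polynomial exists, A3 and A4 put $W(z)$ in $\mathcal Q(S)$ for $0\le z\le1$, and A2 makes it nonsingular. This is the required path.

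Conversely, let $V(s)$ be a path from $I$ to $W$ in $\mathcal N(S)$. For small $\delta>0$, the path $(V(s)+\delta W)/(1+\delta)$ is nonsingular and has sign pattern exactly $S$ throughout. It starts near $I$ and ends at $W$. Sampling it finely gives matrices $V_0=I,V_1,\dots,V_K=W$ such that, for $m\ge1$, $V_m$ has sign pattern $S$ and

$$\|V_{m-1}^{-1}V_m-I\|<1$$

in operator norm.

Choose $0<c_0<\dots<c_K=1$, with each ratio $c_{m-1}/c_m$ so small that the matrices $C_m=c_mV_m$ satisfy

$$C_m-C_{m-1}\in\mathcal Q(S). \tag{9}$$

All eigenvalues of $C_{m-1}^{-1}C_m$ have positive real part, and all $C_m$ have positive diagonal.

Put $F_0(z)=(1-(1-c_0)z)I$, so that $F_0(1)=C_0$, and define

$$F_m(z)=F_{m-1}(z)+\phi_m(z)(C_m-C_{m-1}).$$

Here $\phi_m$ comes from Lemma 2, applied to the block diagonal matrices $F_{m-1}\oplus\operatorname{diag}(F_{m-1})$ and $C_m\oplus\operatorname{diag}(C_m)$. By induction, $F_m(0)=I$, $F_m(1)=C_m$, and neither $\det F_m$ nor any diagonal entry of $F_m$ vanishes on the disk. Thus $F_K$ satisfies A2 and A3. It satisfies A4 by (9), since the $\phi_m$ have nonnegative coefficients. □

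### A.3 PROOF OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Let $S$ be the sign pattern of the true $W$. By Lemma 3, $W$ is joined to $I=E_{\mathrm{id}}$.

The matrices $W'=LW$ in (4) with positive diagonal are exactly the matrices $D(I-B^\mu)$, where $\mu$ is a matching of $W$ and $D$ is any positive diagonal matrix. The corresponding total self-loops are $1-D_{ii}$.

Let $S'$ be the sign pattern of $W'$. Multiplication by $L$ is a homeomorphism from $\mathcal N(S)$ onto $\mathcal N(S')$. It sends $W$ to $W'$, and it sends $E_\mu$ to a positive diagonal matrix, which is joined to $I$. By Lemma 3, $W'$ therefore comes from an admissible VAR if and only if $W$ is joined to $E_\mu$.

By Lemma 1(b), this holds if and only if $\mu\sim\mathrm{id}$, that is, $B^\mu\sim B$. This proves (i). For (ii), use the polynomial constructed in Lemma 3 and the noise $e'_t=Le_t$. □

*Proof of Corollary 1.* (i) The class of $B$ is a singleton exactly when there is no negative loop to reverse.

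(ii) Each term $\tau_\mu(I-B)$ is the product of $-g$ over the nontrivial cycles of $\mu$. If no loop is positive, all terms are positive, and any $\mu$ is reached from the identity one cycle at a time. If some loop is positive, reversing it gives a negative term, and hence a matching outside the class.

(iii) The matchings correspond to subsets of the loops, and two of them differ by a single cycle exactly when the subsets differ in one loop. The class thus has $2^q$ members.

By A4, $W(z)$ is block triangular after reordering the variables, and each diagonal block is a single variable or a single loop. Each block determinant is positive on $[0,1]$ by A2, so every loop has gain $g<1$. Every $B'\sim B$ has the same block structure, with some negative loops reversed. Its gains are therefore also below one.

On a loop block of length $\ell$, take $D=\operatorname{diag}(d,1,\dots,1)$. The eigenvalues of this block of $D(I-B')$ solve

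$$(d-\lambda)(1-\lambda)^{\ell-1}=dg.$$

For small $d>0$, there are $\ell-1$ roots near one. The remaining root is real, and it is positive because the product of all roots is $d(1-g)>0$. Take $D=1$ on the single-variable blocks. Then $A'=I-\eta D(I-B')$ satisfies A2–A4 for small $\eta>0$. □

### A.4 PROOF OF THEOREM 2

Invariance is sufficient by Theorem 1(i). For necessity, take a signed graph with a negative loop $Z$ of length $\ell$. Let $B_\delta$ have the given signs, with magnitude one on $Z$ and magnitude $\delta$ on the other edges. Let $B'_\delta$ be its reversal along $Z$. Both matrices are continuous at $\delta=0$.

Each of $B_0$ and $B'_0$ consists of a single loop of gain $-1$, so its nonzero eigenvalues are the $\ell$-th roots of $-1$. For such a root $\omega$, we have $|a+(1-a)\omega|<1$. Hence, for small $\delta>0$, both

$$aI+(1-a)B_\delta\qquad\text{and}\qquad aI+(1-a)B'_\delta$$

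are stable. They satisfy (4), and their signed graphs are the given graph and its reversal. The function must therefore agree on these two graphs. □

### A.5 PROOF OF THEOREM 3

Here the sign pattern $S$ of $W$ has no zeros. Call $\det E_\mu$ the sign of $\mu$.

*Step 1: each sign occurs at least $n!/6$ times.* Group the matchings by their values on rows $4,\dots,n$. Each group has six members, three of which are odd permutations, and every entry of $S$ is used an even number of times in the group. The product of the six signs is thus $-1$, so both signs occur. This is the classical argument for the problem of Pólya (1913).

*Step 2: reduction to singular matrices.* Let $\mathcal O$ be the interior of $\mathcal Q(S)$, and let $\mathcal Z$ be its subset of matrices of rank $n-1$. Call the components of $\mathcal O\cap\mathcal N(S)$ regions. Every component of $\mathcal N(S)$ contains a region.

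The matrices of rank at most $n-2$ form a finite union of submanifolds of codimension at least four, so removing them leaves $\mathcal O$ connected. The determinant has nonzero gradient on $\mathcal Z$. Each point of $\mathcal Z$ therefore borders exactly two regions, and this pair is locally constant on $\mathcal Z$.

It follows that the graph whose vertices are the regions and whose edges are the components of $\mathcal Z$ is connected. By Lemma 1,

$$\#\{\text{classes of matchings}\}\le1+\#\{\text{components of }\mathcal Z\}. \tag{10}$$

*Step 3: reduction to sign vectors.* A nonzero vector $v$ is in the kernel of some matrix of $\mathcal O$ exactly when, for each $i$, the numbers $S_{ij}v_j$ include both signs. Let $\mathcal V$ be the open set of these vectors.

For $v\in\mathcal V$, the set $\{M\in\mathcal O:Mv=0\}$ is open and convex in a space isomorphic to the $n\times(n-1)$ matrices. In that space, rank at most $n-2$ has codimension two. The members of rank $n-1$ thus form a nonempty connected set, which lies in one component $\chi(v)$ of $\mathcal Z$.

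The map $\chi$ is onto, and $\chi(-v)=\chi(v)$. It is also locally constant: if $M\in\mathcal Z$ and $Mv=0$, then $M(I-uu^\top/\|u\|^2)$ lies in $\mathcal Z$ for $u$ near $v$, annihilates $u$, and depends continuously on $u$.

Every $v\in\mathcal V$ is near a vector with no zero coordinate, and the whole open orthant of that vector lies in $\mathcal V$. Hence $\chi$ takes all its values on sign vectors. A sign vector belongs to $\mathcal V$ unless it is a row of $S$ or the negative of one.

If two sign vectors in $\mathcal V$ differ in one coordinate, the segment between them lies in $\mathcal V$. Otherwise, for some $i$, the other $n-1$ numbers $S_{ij}v_j$ would share a sign, and one endpoint would be plus or minus row $i$.

*Step 4: connectivity of the sign vectors.* Normalize $v_1=1$. The sign vectors in $\mathcal V$ then form a cube of dimension $m=n-1\ge4$ with at most $m+1$ vertices deleted. All the remaining vertices, with at most one exception, are connected. This is a known property of hypercubes (Yang et al., 2004), and we recall the proof.

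Split the cube into two facets $H_0$ and $H_1$, where $H_0$ has at most $\lfloor(m+1)/2\rfloor\le m-2$ deleted vertices. The rest of $H_0$ is connected, because the $(m-1)$-cube is $(m-1)$-connected. Suppose two remaining vertices of $H_1$ are not connected to it. Their closed neighborhoods in $H_1$ together contain at least $2m-2$ vertices. Each of these is deleted or has its neighbor in $H_0$ deleted. This is impossible, since $2m-2>m+1$.

*Step 5: the classes.* By Steps 3 and 4, $\mathcal Z$ has at most two components. If it has at most one, then (10) and Step 1 show that the classes are the two sets of matchings of equal sign.

If it has two, there is a sign vector $v$ such that $\pm v$ are the only sign vectors in $\mathcal V$ with the value $\chi(v)$. Let $v^{(j)}$ be $v$ with coordinate $j$ negated. By Step 3, none of the $v^{(j)}$ is in $\mathcal V$. They are distinct up to sign, so up to sign they are the $n$ rows of $S$.

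Let $\mu_0$ match the row $\pm v^{(j)}$ to column $j$. The off-diagonal entry $(j,h)$ of $B^{\mu_0}$ has sign $v_jv_h$, so all its loops are positive and $\{\mu_0\}$ is a class. By (10) and Step 1, the other matchings form exactly two classes, one of each sign.

In both cases there is at most one singleton class. The other classes are determined by their sign and have at least $n!/6-1$ members. The singleton classes are exactly the candidates with no negative loop. Since $\det(I-B)>0$, the theorem follows from (5). □

### A.6 PROOF OF THEOREM 4

(i) At each step the relative gains sum to one, so the chosen gain is at least $1/n$. The chosen column is therefore good. By Lemma 1(a), $M$ is joined to the signed permutation matrix of the selected matching. After multiplication by $L^{-1}$, it follows that $W$ is joined to $E_\nu$, where $B^\nu$ is the output. Since $W$ is also joined to $I$, Lemma 1(b) gives $B^\nu\sim B$. The statements on uniqueness follow from Theorem 1.

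If $H=N^{-1}$, the inverse of $N$ with row $r$ and column $j$ deleted is

$$H_{-j,-r}-H_{-j,r}H_{j,-r}/H_{jr}.$$

One inversion and at most $n$ such updates cost $O(n^3)$ operations.

(ii) The matrix $M$ has finitely many nonsingular square submatrices. For an input close enough to $M$, each of them remains nonsingular and its relative gains change by less than $1/n$. Inductively, each selected entry has a positive relative gain in the corresponding submatrix of $M$, and the next submatrix of $M$ is again nonsingular. The selected columns are thus good for $M$, and the argument for (i) applies. □
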